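# Exact Routing in Correlated Networks: Nearly Tight Query Bounds for Submodular Link Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When link costs are correlated, the cost of a set of links need not be the sum of its parts. Yang, Trajanovski and Kuipers solve the shortest path and min-cut problems in this setting by enumeration, inspecting up to $\lfloor e(N-2)!\rfloor$ paths or $2^{N-2}$ cuts of an $N$-node network. We ask how much of this work is necessary when the joint cost is accessed through value queries and there are no parallel links.

Suppose that the joint cost is monotone, submodular and integer-valued, and that each link costs at most $r\ge4$. Put $\lambda=\min\{N,\log r\}$. We prove that finding a shortest path requires $\Omega(\lambda)^N$ queries, even with randomization, and we give a deterministic algorithm with running time $O(\lambda\log\lambda)^N$. For $r=N^{\Theta(1)}$, the query complexity is therefore $2^{(1+o(1))N\log\log N}$. The same bounds hold for $(1+\varepsilon)$-approximation with real submodular costs, with $1/\varepsilon$ in place of $r$. In contrast, path enumeration is optimal up to a constant factor for subadditive costs, and so is cut enumeration for submodular costs.

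## I. Introduction

Links that share a duct, a physical fiber or a power supply tend to fail together. Yang, Trajanovski and Kuipers [1] describe such dependencies by a *deterministic correlated model*, in which every set of links has its own joint cost. They show that shortest paths and minimum cuts are NP-hard to find in this model, and they propose two exact algorithms. One stores all simple subpaths and takes factorial time. The other tries all node partitions.

Dynamic programming over node subsets often turns a factorial bound into a single-exponential one. It does not apply here, because two subpaths through the same nodes may interact differently with the rest of the route. It is thus unclear whether factorial time can be avoided, even for Shared-Risk Link Groups (SRLGs), one of the motivating examples of [1].

We show that it can be avoided for monotone submodular costs, and that the price is governed by the *precision* of the costs. For networks without parallel links, we obtain the following results.

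- For integer monotone submodular costs, with link costs at most $r\ge4$ and $\lambda=\min\{N,\log r\}$, the number of queries needed to find a shortest path lies between $(c_1\lambda)^N$ and $(c_2\lambda\log\lambda)^N$. Here $c_1,c_2>0$ are absolute constants. The upper bound is also a time bound.
- For real monotone submodular costs and $\varepsilon\le1/4$, the same bounds hold for $(1+\varepsilon)$-approximation, with $\lambda=\min\{N,\log(1/\varepsilon)\}$.
- As a consequence, a path that meets the fewest SRLGs can be found in time $2^{O(N)}$ if each link lies in a bounded number of groups. With polynomially many groups, time $2^{(1+o(1))N\log\log N}$ suffices.
- In the query model, the path enumeration of [1] is optimal up to a constant factor once submodularity is weakened to subadditivity. Its cut enumeration is optimal up to a constant factor already for submodular costs with unit link costs.

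The first two items are the main result. The last is a routine application of a known hiding argument, included to show where the improvement ends.

Section II fixes the model. Section III treats shortest paths and Section IV treats minimum cuts. We discuss earlier work in Section V and open questions in Section VI.

## II. Correlated Cost Models

### A. Subadditive and Submodular Costs

A network is a directed graph $G(\mathcal N,\mathcal L)$ with $N\ge3$ nodes and $L$ links, a source $s$, and a destination $t$ reachable from $s$. There are no parallel links, although $(u,v)$ and $(v,u)$ may both be present. Paths are simple and are identified with their link sets. Logarithms are to base 2.

We write $f(A)$ for the joint cost of $A=\{l_1,\dots,l_m\}$, denoted $w(l_1)\oplus\dots\oplus w(l_m)$ in [1], and we set $f(\emptyset)=0$. The *marginal cost* of a link $l$ given a set $K$ is
$$f(l\mid K)=f(K\cup\{l\})-f(K).$$

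**Definition 1.** A *subadditive cost* is a monotone function $f$ with $f(A\cup B)\le f(A)+f(B)$. A *submodular cost* is a monotone function $f$ with $f(l\mid K')\le f(l\mid K)$ whenever $K\subseteq K'$.

Both classes have correlation coefficients at most 1, so they belong to the decreasing case of [1]. A submodular cost satisfies, for all link sets $A$ and $K$,
$$f(A)\le f(K)+\sum_{l\in A}f(l\mid K).\tag{2.1}$$

In an SRLG network, each group has a nonnegative weight, and $f(A)$ is the total weight of the groups that meet $A$. This is a submodular cost. Unit weights give the Minimum Color Single-Path problem [2].

Our algorithm also covers undirected networks. Replace each edge by two opposite links, and charge a set of links the cost of its underlying edges. This preserves submodularity.

### B. Query Model

An algorithm knows $G$ and may ask for $f(A)$ for any $A\subseteq\mathcal L$. A query, or an arithmetic operation on the answers, takes unit time. A randomized algorithm must succeed with probability at least $2/3$ on each input. All our lower bounds use the following standard argument.

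**Lemma 1.** Let $f_0$ be a set function and $\mathcal F$ a finite family of costs on the same network. Assume that:

1. for each link set $A$, at most $d$ members $f\in\mathcal F$ have $f(A)\ne f_0(A)$;
2. if $A$ is an acceptable output for $f\in\mathcal F$, then $f(A)\ne f_0(A)$.

Then a randomized algorithm for $\mathcal F$ with at most $q$ queries has $q\ge \frac{2|\mathcal F|}{3d}-1$.

*Proof.* Fix the random bits and answer the first $q$ queries according to $f_0$. At most $(q+1)d$ members of $\mathcal F$ differ from $f_0$ on a queried set or on the output. On every other member the algorithm runs identically, and so fails by condition 2. Averaging over the random bits gives $(q+1)d\ge\frac23|\mathcal F|$. ∎

## III. Shortest Paths in Correlated Networks

**Definition 2.** The shortest path problem asks for an $s$–$t$ path $P$ that minimizes $f(P)$.

### A. A Lower Bound for Subadditive Costs

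**Theorem 1.** On the complete network, approximating the shortest path within a factor less than 2 requires at least $\frac23\lfloor e(N-2)!\rfloor-1$ queries for subadditive costs with values in $\{0,1,2\}$.

*Proof.* For nonempty $A$, let $f_0(A)=2$ if $A$ contains an $s$–$t$ path, and $f_0(A)=1$ otherwise. For each of the $\lfloor e(N-2)!\rfloor$ paths $P$, let $f_P$ agree with $f_0$ except that $f_P(P)=1$.

No proper subset of $P$ contains an $s$–$t$ path, so $f_P$ is monotone. It is subadditive because every nonempty set costs 1 or 2. The only acceptable output for $f_P$ is $P$, and Lemma 1 applies with $d=1$. ∎

### B. A Lower Bound for Submodular Costs

Submodular costs with values of $O(m)$ bits can force a path to visit $m$ nodes, while leaving the order free. We place many such blocks in series and hide one combination of orders.

**Theorem 2.** Let $m\ge1$, $N\ge m+2$ and $r=2^{3m+2}$. There is an $N$-node network on which a randomized $(1+1/r)$-approximation algorithm needs at least
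$$\tfrac23\,(m/96)^{N-1}-1$$
queries, even for integer submodular costs with link costs at most $r$.

*Proof.*

**The network.** Let $k=\lfloor (N-1)/(m+1)\rfloor$. Choose integers $m_1,\dots,m_k\in[m,2m]$ with $\sum_i(m_i+1)=N-1$. Take junction nodes $s=z_0,z_1,\dots,z_k=t$. Block $i$ has $m_i$ inner nodes. Its link set $\mathcal L_i$ consists of all links between these nodes, all links from $z_{i-1}$ to them, and all links from them to $z_i$.

A path from $z_{i-1}$ to $z_i$ is a *tour* if it visits every inner node of block $i$. An $s$–$t$ path is *full* if it consists of $k$ tours. A full path has $N-1$ links. Since $m_i!\ge(m/e)^{m_i}\ge(m/6)^{m_i+1}$, there are at least $(m/6)^{N-1}$ full paths.

**Forcing tours.** Put $M=3m+1$. For $A\subseteq\mathcal L_i$, define
$$\phi_i(A)=\begin{cases}2^{M-|A|}&\text{if $A$ is contained in a tour,}\\0&\text{otherwise.}\end{cases}$$
For $l\notin A$ we have $\phi_i(A\cup\{l\})\le\phi_i(A)/2$. Hence, for distinct $l,l'\notin A$,
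$$\phi_i(A\cup\{l\})+\phi_i(A\cup\{l'\})\le\phi_i(A)+\phi_i(A\cup\{l,l'\}).$$
It follows that $g(A)=\sum_i\bigl(2^M-\phi_i(A\cap\mathcal L_i)\bigr)$ is an integer submodular cost.

**Hiding a path.** For each full path $P$, let
$$\begin{aligned}f_0(A)&=g(A)+\min\{|A|,\,N-1\},\\ f_P(A)&=g(A)+\min\{|A|,\,N-1,\,|A\setminus P|+N-1-k\}.\end{aligned}$$
The last minimum is the rank function of a truncated partition matroid. So $f_P$ is an integer submodular cost, and each link costs at most $2^M+1\le r$.

Under $f_0$, all full paths have the same cost $\Gamma$, and
$$\Gamma\le k2^M+N-1\le kr.$$
A path from $z_{i-1}$ to $z_i$ that is not a tour is not contained in a tour either. Using it instead of a tour saves fewer than $2m$ links, but raises $g$ by $2^{M-m_i-1}\ge2^m\ge2m$. Thus every $s$–$t$ path $Q$ has $f_0(Q)\ge\Gamma$.

On the other hand, $f_P(P)=\Gamma-k$. An acceptable output $Q$ for $f_P$ therefore satisfies
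$$f_P(Q)\le(1+1/r)(\Gamma-k)<\Gamma\le f_0(Q).$$
This is condition 2 of Lemma 1.

**Counting.** If $f_P(A)\ne f_0(A)$, then $|A\setminus P|<k$ and $|P\setminus A|<k$. Since $2k\le L\le6km^2$ and $3m\le2^{m+1}$, the number of such $P$ for a given $A$ is at most
$$\sum_{j\le2k}\binom Lj\le\Bigl(\frac{eL}{2k}\Bigr)^{2k}\le(3m)^{4k}\le16^{N-1}.$$
Lemma 1 with $d=16^{N-1}$ completes the proof. ∎

### C. An Exact Algorithm for Submodular Costs

Fix an optimal path $P$ and delete all nodes that it does not visit. We first describe a procedure that may consult $P$. It maintains a set $K\subseteq P$ of *known* links, initially empty, and each call at least halves the *residual*
$$R=f(P)-f(K)\ge0.$$
We then encode everything that the procedure learns about $P$ in a short bit string. The actual algorithm tries all strings of that length.

We use the following notation.

- $\mathrm{cl}(X)$: the nodes reachable from $X$ along links $l$ with $f(l\mid K)=0$, for the current $K$. These links include all links of $K$.
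- $V_0,V_1,\dots$: disjoint node layers, with $V_{-1}=\emptyset$.
- $U_i$: the union $V_0\cup\dots\cup V_i$.
- $F_i$: the links of $P$ that leave $U_i$, with $F_{-1}=\emptyset$.

**Algorithm 1: Sweep**

1. Set $V_0\leftarrow\mathrm{cl}(\{s\})$ and $i\leftarrow0$.
2. While $t\notin U_i$, perform *step $i$*:
   - (a) For $v\notin U_i$, let $\kappa(v)$ be the least marginal cost of a link from $U_i$ to $v$, or $\infty$ if there is none.
   - (b) Set $\mu_i\leftarrow\max_{l\in F_i}f(l\mid K)$ and $H_i\leftarrow\{v\notin U_i:\kappa(v)\le\mu_i\}$.
   - (c) Add some links of $P$ to $K$, including a link of $F_i$ that attains $\mu_i$.
   - (d) Set $V_{i+1}\leftarrow\mathrm{cl}(U_i\cup H_i)\setminus U_i$ and $i\leftarrow i+1$.
3. Return an ordinary shortest $s$–$t$ path $Q$ for the link lengths $f(l\mid K)$.

We repeat the sweep, keeping $K$, until a sweep performs no step. The next two lemmas hold for any choice in line (c).

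**Lemma 2.** At the start of step $i$, the set $F_i$ is nonempty and disjoint from $K$, and $\mu_i>0$. Every link of $F_i$ goes from $V_i$ to $H_i\subseteq V_{i+1}$.

*Proof.* Since $s\in U_i$ and $t\notin U_i$, the set $F_i$ is nonempty. By construction, no link of marginal cost zero leaves $U_i$. This gives $F_i\cap K=\emptyset$ and $\mu_i>0$.

The head $v$ of a link in $F_i$ has $\kappa(v)\le\mu_i$, so $v\in H_i$. If the tail were in $U_{i-1}$, the link would belong to $F_{i-1}$. Its head would then lie in $H_{i-1}\subseteq U_i$, a contradiction. ∎

Each step thus adds a new link to $K$, and there are fewer than $N$ steps over all sweeps together.

**Lemma 3.** If a sweep changes the residual from $R$ to $R'$ and returns $Q$, then $R'\le R/2$ and $f(Q)\le f(P)+R$.

*Proof.* Let $K'$ be the final set of known links. Step $i$ raises $f(K)$ by at least $\mu_i$, so $\sum_i\mu_i\le R-R'$.

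Marginal costs can only fall as $K$ grows. By induction on $i$, every node of $U_i$ is therefore within distance $\mu_0+\dots+\mu_{i-1}$ of $s$ for the lengths $f(l\mid K')$. Hence $Q$ has length at most $R-R'$. By the optimality of $P$ and (2.1),
$$f(P)\le f(Q)\le f(K')+R-R'=f(P)+R-2R'.$$
Both claims follow. ∎

In a sweep without steps we have $R'=R$, so $R=0$ and the returned path is optimal.

### D. Encoding the Sweeps

Naming the tail and the head of every new link separately would roughly square our bound. To avoid this, whenever three consecutive layers are small, we reveal all links of $P$ that join the middle layer to nearby nodes.

Fix an integer $T\ge2$ and let $W=\lceil4T\log T\rceil$. The string begins with $N$ bits that specify the nodes of $P$.

In step $i$, sort the nodes outside $U_i$ by $\kappa$, breaking ties by node number. This order can be computed without consulting $P$, and $H_i$ is an initial segment of it. Call the step *narrow* if $|V_{i-1}|,|V_i|,|H_i|\le W$, and *wide* otherwise. One bit records the type.

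**Wide step.** Add to $K$ a single link of $F_i$ that attains $\mu_i$. Write the index of its tail in $V_i$. Then write the position $j\le|H_i|$ of its head in the sorted order, using a prefix code of length $2\lfloor\log j\rfloor+1$. With
$$b_i=|V_{i-1}|+|V_i|+|V_{i+1}|>W,$$
this takes at most $3\log b_i+2$ bits.

**Narrow step.** Let $Z$ consist of $V_{i-1}$, $V_i$ and the first $W$ nodes of the sorted order, or all of them if there are fewer. Then $|Z|\le3W$ and $H_i\subseteq Z$. Process the nodes $v\in V_i$ in order of node number.

- If the current $K$ has no link leaving $v$, consider the successor of $v$ on $P$. If it lies in $Z$, write 1 followed by its index in $Z$, and add the link to $K$. Otherwise write 0.
- If $v\neq s$ and the current $K$ has no link entering $v$, treat the predecessor of $v$ in the same way.

By Lemma 2, $K$ contains $F_{i-1}\cup F_i$ after a narrow step.

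For either type, a decoder recovers $\mu_i$ as the largest marginal cost of a newly added link that leaves $U_i$, measured against the set $K$ at the start of the step. It can therefore carry out Algorithm 1 from the string alone.

**Lemma 4.** Let $\Lambda=\lceil N\log W\rceil+43N$. The first $T$ sweeps are encoded in at most $\Lambda$ bits. If $f$ is integer-valued and every link costs at most $2^T$, the same bound holds for all sweeps together.

*Proof.* The node set and the type bits take at most $2N$ bits.

**Answers 1 in narrow steps.** Each such answer adds a new link of $P$ to $K$. Together with their indices, these answers take at most $N(1+\lceil\log3W\rceil)\le N\log W+4N$ bits.

**Answers 0 in narrow steps.** Let $v\in V_i$. By Lemma 2, a successor of $v$ outside $Z$ lies in $U_{i-1}$, so the corresponding link enters $U_{i-1}$. Likewise, a predecessor of $v$ outside $Z$ lies outside $U_i$, so the corresponding link enters $U_i$.

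The path $P$ enters each of these sets no more often than it leaves it. The step therefore writes at most $|F_{i-1}|+|F_i|$ zeros, which we charge to the links of $F_{i-1}\cup F_i$.

Once a link has been charged in step $i$, it belongs to $K$. By Lemma 2, it is then absent from the set $F_j$ of every later step, in this sweep or any other. Only step $i+1$ of the same sweep can charge it again. Hence there are at most $2N$ zeros in total.

**Wide steps.** These take at most $2N+3\sum\log b_i$ bits, where the sum runs over the wide steps under consideration. Within one sweep the layers are disjoint, so $\sum_i b_i\le3N$.

We have $8\le W\le T^4$ and $W\ge4T\log T$. Since $(\log b)/b$ decreases for $b\ge W$,
$$\log b_i\le b_i\,\frac{\log W}{W}\le\frac{b_i}{T}.$$
The first $T$ sweeps thus contribute at most $3N$ to $\sum\log b_i$.

Now assume that $f$ is integer-valued with link costs at most $2^T$, so that $f(P)\le2^TN$. By Lemma 3, sweep $T+1+j$ starts with residual at most $N2^{-j}$, for each $j\ge0$. Every step lowers the residual by at least 1, so this sweep has at most $N2^{-j}$ steps. Using $\log b\le j+b2^{-j}$, its contribution is at most $(j+3)N2^{-j}$. Summing over $j\ge0$ gives $8N$.

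The total length is at most
$$2N+(N\log W+4N)+2N+2N+3(3N+8N)\le\Lambda.\qquad∎$$

Lemmas 3 and 4 now give the algorithm.

**Theorem 3.** For every integer $T\ge2$ there is a deterministic algorithm, running in time $O(T\log T)^N$, that returns a path of cost at most $1+2^{1-T}$ times the optimum for any submodular cost. If the cost is integer-valued and every link costs at most $2^T$, the path is optimal.

*Proof.* If $T>N+2$, enumerate all paths. Otherwise, run the decoder on every string of $\Lambda$ bits. Stop a run when the bits are exhausted, when they name an invalid node or link, when a step adds no link leaving $U_i$, or after a sweep without steps. Evaluate the path returned by every completed sweep, and output the cheapest path found.

Each step consumes a bit, so a run takes time polynomial in $N$. The total time is $2^\Lambda N^{O(1)}=O(T\log T)^N$.

By Lemma 4, one of the strings begins with the correct encoding of the first $T$ sweeps. That run either ends earlier with an optimal path, or starts sweep $T$ with residual at most $2^{1-T}f(P)$. Lemma 3 then gives the approximation ratio. In the integer case, one string encodes all sweeps, and the last of them returns an optimal path. ∎

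### E. The Resulting Bounds

**Theorem 4.** There are absolute constants $c_1,c_2>0$ such that each of the following tasks requires at least $(c_1\lambda)^N$ queries in the worst case, even with randomization, and can be performed deterministically in time $(c_2\lambda\log\lambda)^N$:

1. finding a shortest path for integer submodular costs with link costs at most $r\ge4$, where $\lambda=\min\{N,\log r\}$;
2. finding a $(1+\varepsilon)$-approximate shortest path for real submodular costs, where $0<\varepsilon\le1/4$ and $\lambda=\min\{N,\log(1/\varepsilon)\}$.

*Proof.* If $\lambda=N$, enumeration gives the upper bound. Otherwise, apply Theorem 3 with $T=\lceil\lambda\rceil+1$.

For large $\lambda$, apply Theorem 2 with $m=\lfloor(\lambda-2)/3\rfloor$, and use $m\le2^N$ to pass from the exponent $N-1$ to $N$. For bounded $\lambda$, the lower bound is trivial once $c_1$ is small enough. ∎

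For $r=N^{\Theta(1)}$, both bounds in the first task equal $2^{(1+o(1))N\log\log N}$.

For explicitly listed SRLGs, a query can be answered in polynomial time, which gives the following consequence.

**Corollary 1.** If each link lies in at most $r\ge4$ groups, a path meeting the fewest groups can be found in time $O(\log r\log\log r)^N$ times a polynomial in the input size.

## IV. Minimum Cuts in Correlated Networks

**Definition 3.** The min-cut problem asks for a node set $X$ with $s\in X$ and $t\notin X$ that minimizes the joint cost of the links leaving $X$.

Enumeration solves this problem with $2^{N-2}$ queries. Here submodularity does not help.

**Theorem 5.** For $N\ge4$, a randomized min-cut algorithm needs at least $\frac23\,2^{N-2}-1$ queries, even for integer submodular costs in which every link costs 1.

*Proof.* Let $n=N-2$, and give each nonterminal node $v$ the links $(s,v)$ and $(v,t)$. There are $2^n$ distinct cuts, each with $n$ links. Put $f_0(A)=\min\{|A|,n\}$ and, for each cut $C$,
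$$f_C(A)=\min\{|A|,\,n,\,|A\setminus C|+n-1\}.$$
This is a matroid rank function in which every link has rank 1. It differs from $f_0$ only at $A=C$, and $C$ is its unique minimum cut. Apply Lemma 1 with $d=1$. ∎

The same functions can hide one path in a chain of $\lfloor(N-1)/3\rfloor$ pairs of two-link routes. So for unit link costs, the $2^{O(N)}$ bound of Theorem 3 is also optimal in the query model, up to the constant in the exponent.

## V. Related Work

### A. Routing with Shared Risks

Yuan *et al.* [2] prove that the minimum color path problem is NP-hard. Hassin *et al.* [3] study its approximability, and Fellows *et al.* [4] show that it is W[2]-hard when parameterized by the number of colors used.

For one color per link, Broersma *et al.* [5] give exact algorithms that are exponential in the total number $g$ of colors, or take time roughly $g^D$, where $D$ is the hop distance from $s$ to $t$. Since $g$ can be quadratic and $D$ linear in $N$, these bounds do not improve on $2^{O(N\log N)}$ in the worst case. We know of no earlier $2^{o(N\log N)}$ algorithm for this problem or for its submodular generalization.

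### B. Submodular Paths and Cuts

Goel *et al.* [6] show that the best ratio for submodular shortest paths with polynomially many queries is essentially $N^{2/3}$. Jegelka and Bilmes [7] study the corresponding cut problem. Theorem 4 concerns the opposite regime, in which the ratio is close to 1 and the number of queries is exponential.

Iyer *et al.* [8] repeatedly minimize additive upper bounds of the type (2.1). Our sweep uses the same kind of bound, but conditions on links of an optimal path, which is what halves the residual.

### C. Hiding and Encoding Arguments

Hiding a set inside a matroid is a classical technique, used by Jensen and Korte [9]. Truncated rank functions like those in Theorem 2 appear in the lower bounds of Svitkina and Fleischer [10] and in [6]. The tour-forcing cost $g$ is what adapts this technique to long paths in dense blocks. Describing an object by a short, greedily selected fingerprint is an idea of Kleitman and Winston [11].

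Our lower bounds use no complexity hypothesis. In particular, they are unaffected by the reported refutations of the Exponential Time Hypothesis [12].

## VI. Conclusion

We have determined, up to a factor $O(\log\lambda)$ in the base, how far the exact routing algorithm of [1] can be improved for submodular costs in the query model. The base of the exponential grows essentially like the number of bits of precision, until it reaches the factorial bound. For subadditive path costs and for submodular cut costs, enumeration is already optimal up to a constant factor.

The factor $\log\lambda$ remains open, and we have made no attempt to obtain practical constants. Our lower bounds concern black-box costs, so they do not exclude faster algorithms for explicitly listed SRLGs. It is also open whether polynomially many SRLGs with arbitrary weights admit an exact $2^{o(N\log N)}$ algorithm.

## References

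[1] S. Yang, S. Trajanovski and F. A. Kuipers, "Optimization problems in correlated networks," arXiv:1502.06820, 2015.

[2] S. Yuan, S. Varma and J. P. Jue, "Minimum-color path problems for reliability in mesh networks," *IEEE INFOCOM*, 2005.

[3] R. Hassin, J. Monnot and D. Segev, "Approximation algorithms and hardness results for labeled connectivity problems," *J. Comb. Optim.*, vol. 14, 2007.

[4] M. R. Fellows, J. Guo and I. Kanj, "The parameterized complexity of some minimum label problems," *J. Comput. Syst. Sci.*, vol. 76, 2010.

[5] H. Broersma, X. Li, G. Woeginger and S. Zhang, "Paths and cycles in colored graphs," *Australas. J. Combin.*, vol. 31, 2005.

[6] G. Goel, C. Karande, P. Tripathi and L. Wang, "Approximability of combinatorial problems with multi-agent submodular cost functions," *IEEE FOCS*, 2009.

[7] S. Jegelka and J. Bilmes, "Graph cuts with interacting edge weights: examples, approximations, and algorithms," *Math. Program.*, vol. 162, 2017.

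[8] R. Iyer, S. Jegelka and J. Bilmes, "Fast semidifferential-based submodular function optimization," *ICML*, 2013.

[9] P. M. Jensen and B. Korte, "Complexity of matroid property algorithms," *SIAM J. Comput.*, vol. 11, 1982.

[10] Z. Svitkina and L. Fleischer, "Submodular approximation: sampling-based algorithms and lower bounds," *SIAM J. Comput.*, vol. 40, 2011.

[11] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[12] MIT Hardness Group *et al.*, "ETH is dead, long live SH," arXiv:2611.02650, 2026.
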